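# On thresholded wavelet estimators of oscillating densities: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

Hall and Patil (1995a) gave a formula for the maximal mean integrated square error of a thresholded wavelet estimator, over smooth densities on (0,1) that oscillate periodically with frequency $\omega=o(n/\log n)$. We give a short, elementary analysis of this error under their conditions on the wavelet and the smoothing parameters. Apart from variances, the only probabilistic calculation is one exponential moment of an uncentred empirical coefficient. No tail probability, fourth moment or exceptional event is needed. The published formula omits a term due to truncation of the wavelet series, and is false for some parameter values that its hypotheses allow. We supply the term, and show that the published formula is true if and only if its remainders absorb that term. The proof therefore covers every case of the theorem that is true.

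*Keywords:* convergence rate; density estimation; exponential moment; mean integrated square error; threshold; truncation; wavelet

## 1. Introduction

A linear density estimator can follow rapid oscillations only if its bandwidth is matched to their frequency. Thresholded wavelet estimators, developed by Donoho and Johnstone (1994) and Donoho *et al.* (1996), instead let the data decide which fine-scale terms to keep. Hall and Patil (1995a, Theorem 3.1) quantified the benefit for densities with $r$ derivatives and frequency $\omega$. They stated that, under growth conditions recalled in Section 2.3, an estimator with primary resolution $p$, computed from $n$ observations, has maximal mean integrated square error

$$
R_n=\{1+o(1)\}n^{-1}p+O\{(\omega n^{-1}\log n)^{2r/(2r+1)}\}. \tag{1.1}
$$

For related results on piecewise smooth densities and on high-frequency episodes, see Hall and Patil (1995b) and Fan *et al.* (1999).

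The main difficulty in such results is to bound the cost of small coefficients that pass the threshold by accident. The arguments known to us do this in two stages. They first bound the probability of the accident by an inequality of Bernstein type, and then convert that probability into a bound on square error. For the conversion, Hall and Patil (1995a) use Hölder's inequality and moments of high order, and Donoho *et al.* (1996) use Rosenthal's inequality. The economical approach of Delyon and Juditsky (1996), summarized by Chesneau and Lecué (2006, Section 3.2), combines a large-deviation bound with a fourth-moment bound. In other models, Averkamp and Houdré (2005) integrate the tail bound, while Khan and Randrianarisoa (2026, Appendix A.3) work on an event of high probability and project the estimator to control its error elsewhere.

Our argument has one stage. We bound the *square of the threshold rule* by a sum of two exponentials, whose expectations factorize over the sample. The analytic input is the second-order Taylor bound for $e^y$. The device is that of Chernoff (1952), applied to the squared rule in place of an indicator function, and the Taylor bound is also how the usual proof of Bernstein's inequality begins. Our observation is that one may stop at that point. What remains of the theorem is a Riemann sum, a Taylor expansion and some geometric series.

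Formula (1.1) cannot be proved exactly as published, because its hypotheses allow the density to oscillate faster than the finest wavelet in the estimator. Under those same hypotheses we prove the formula with an additional truncation term. We also prove a matching lower bound for that term, which identifies precisely the cases where (1.1) is correct.

Section 2 states the results and gives a counterexample to the unrestricted formula. Proofs are collected in the Appendix. We treat density estimation only.

## 2. Nonlinear wavelet estimators of oscillating densities

### 2.1. SUMMARY

Section 2.2 fixes notation for the basis, the estimator and the class of densities. Section 2.3 contains the limit theorem and the criterion for (1.1). Section 2.4 explains why the truncation term is needed.

### 2.2. THE BASIS, THE ESTIMATOR AND THE DENSITIES

Fix an integer $r\ge1$. Let $\phi$ be a real scaling function with $\int\phi=1$ and orthonormal integer translates. Suppose that $\phi(x)=\sum_\ell h_\ell\phi(2x-\ell)$, where $\sum\ell^{2r}h_\ell^2<\infty$, $\sum h_\ell=2$ and $\sum(-1)^\ell\ell^jh_\ell=0$ for $0\le j<r$. Assume that the wavelet $\psi(x)=\sum_\ell(-1)^\ell h_{\ell+1}\phi(2x+\ell)$ is bounded and vanishes outside an interval $[-A,A]$.

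For $p>0$, $k\ge0$ and $\ell\in\mathbb Z$, write

$$
p_k=2^kp,\qquad \phi_\ell(x)=p^{1/2}\phi(px+\ell),\qquad \psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx+\ell).
$$

We use two standard facts about this construction (Strang 1989; Daubechies 1992, Chapter 5). The functions $\phi_\ell$ and $\psi_{k\ell}$ together form an orthonormal basis of $L^2(\mathbb R)$, and

$$
\int u^j\psi(u)\,\mathrm du=0,\qquad 0\le j<r. \tag{2.1}
$$

No other result from the literature enters the proofs.

Let $X_1,\dots,X_n$ be independent with density $f$. The coefficients $b_\ell=\int f\phi_\ell$ and $b_{k\ell}=\int f\psi_{k\ell}$ are estimated by $\hat b_\ell=n^{-1}\sum_i\phi_\ell(X_i)$ and $\hat b_{k\ell}=n^{-1}\sum_i\psi_{k\ell}(X_i)$. Put

$$
\eta=(n^{-1}\log n)^{1/2},\qquad \delta=C\eta,\qquad T(x)=x\,w(|x|/\delta).
$$

Here $C>0$ is a constant and $w$ is a measurable function with values in $[0,1]$, equal to 0 on $[0,c_1)$ and to 1 on $(c_2,\infty)$, where $0<c_1\le c_2$. Hard thresholding has $c_1=c_2=1$. We need only the properties

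$$
|T(x)|\le|x|\,I(|x|\ge c_1\delta),\qquad |T(x)-x|\le c_2\delta. \tag{2.2}
$$

The estimator, truncated after $q$ levels, is

$$
\tilde f=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k=0}^{q-1}\sum_\ell T(\hat b_{k\ell})\psi_{k\ell}.
$$

Fix positive constants $a_1,a_2,a_3$ with $a_1a_3\le1$. For $\omega>0$, let $\mathscr F_\omega$ consist of the densities that vanish outside $(0,1)$ and equal $1+a_3\gamma(\omega x)$ inside it, for some $r$-times differentiable $\gamma$ of period 1 with

$$
\int_0^1\gamma=0,\qquad|\gamma|\le a_1,\qquad|\gamma^{(r)}|\le a_2. \tag{2.3}
$$

In particular $0\le f\le2$. Neither $p$ nor $\omega$ need be an integer. Unqualified integrals are over $\mathbb R$, and

$$
R_n=\sup_{f\in\mathscr F_\omega}\int\mathrm E_f(\tilde f-f)^2 .
$$

### 2.3. LIMIT THEOREMS

The growth conditions of Hall and Patil (1995a) are that $\omega=o(n/\log n)$, that $p,q\to\infty$, and that

$$
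2^qn^{-1}p\log n\to0,\qquad 2^{-q}np^{-2+1/(2r)}\log n=O(1). \tag{2.4}
$$

Define

$$
\rho=(\omega n^{-1}\log n)^{2r/(2r+1)},\qquad \tau=\min\{1,(\omega/p_q)^{2r}\}.
$$

**Theorem 2.1** *In the setting of Section 2.2, let $C>2/c_1$. Suppose that $\omega=o(n/\log n)$, that $p,q\to\infty$ and that (2.4) holds. Then, uniformly in $f\in\mathscr F_\omega$,*

$$
\int\mathrm E_f(\tilde f-f)^2=\{1+o(1)\}n^{-1}p+O(\rho+\tau). \tag{2.5}
$$

**Theorem 2.2** *Under the conditions of Theorem 2.1, formula (1.1) holds if and only if*

$$
\tau=o(n^{-1}p)+O(\rho). \tag{2.6}
$$

Theorem 2.1 is proved in Sections A.1 and A.2, and immediately gives (1.1) under (2.6). Section A.3 serves only to show that no other case of (1.1) is true.

*Remark 2.1*

Condition (2.6) holds whenever $p_q$ is at least a positive constant multiple of

$$
m=\rho/\eta^2=(\omega^{2r}n/\log n)^{1/(2r+1)},
$$

because $(\omega/m)^{2r}=\rho$. The second part of (2.4), together with $p\le p_q$, gives $n^{1/2}=O(p_q)$. Hence (2.6) is automatic if, for example, $\omega=O(n^{1/4})$. For any admissible $\omega$ it can be arranged by increasing $q$ until $p_q\ge m$. This preserves (2.4), since $m\eta^2=\rho\to0$.

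*Remark 2.2*

Hall and Patil also assume that $\psi^2$ is Hölder continuous, which we do not need. They write out their proof for hard thresholding with $C\ge12^{1/2}$. Ours treats all weight functions $w$ together, and for hard thresholding requires $C>2$. The value 2 agrees with the calibration found by Reynaud-Bouret *et al.* (2011) for data-driven thresholds, if their variance estimate is replaced by the upper bound 2.

*Remark 2.3*

If the first part of (2.4) is relaxed to $p_q\eta^2=O(1)$, then (2.5) remains true for all sufficiently large $C$. The only change in the proof is that the constant $M$ in Section A.2 can no longer be taken small. One may then choose $p_q\asymp n/\log n$, as in Donoho *et al.* (1996), which makes $\tau=O(\rho)$. With this choice, and the other conditions retained, (1.1) holds for every $\omega=o(n/\log n)$, for an estimator that does not depend on $\omega$.

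### 2.4. CAN THE TRUNCATION TERM BE OMITTED?

In general it cannot. Whenever $p$ and $q$ are admissible, so is the frequency $\omega=p_q$. Then $\tau=1$, and (2.6) fails.

For the Haar wavelet, where $r=1$, the failure of (1.1) can be seen directly. Take $p=\lfloor n^{1/3}\rfloor$ and choose $q$ so that $p_q\asymp n^{9/10}$. Then (2.4) holds. Let $\omega=p_q$ and $\gamma(x)=a\sin2\pi x$, with $a=\min\{a_1,a_2/(2\pi)\}$. The estimator is constant on each interval $(i/\omega,(i+1)/\omega)$, over which $f$ completes a full period. Thus, for every sample,

$$
\int_0^1(\tilde f-f)^2\ge\tfrac12(aa_3)^2 ,
$$

whereas the right-hand side of (1.1) tends to zero.

The discrepancy arises in display (A.13) of Hall and Patil (1995a). There the sum $\sum_{k\ge q}2^{-2rk}$, which is of order $p^{2r}p_q^{-2r}$, is treated as being of order $p\,p_q^{-2r}$.

## Appendix: Proofs of Theorems 2.1 and 2.2

### A.1. A SINGLE COEFFICIENT

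The following bound has the form of the oracle inequalities of Donoho and Johnstone (1994).

**Lemma A.1** *Let $\hat b$ be the mean of $n\ge3$ independent copies of a variable $Z$ with $\mathrm EZ=b$, $\mathrm EZ^2\le2$ and $\eta|Z|\le M$. If $\lambda=c_1C>1+e^M$, then*

$$
\mathrm E\{T(\hat b)-b\}^2\le B\{\min(b^2,\eta^2)+n^{-1}\eta^2\}, \tag{A.1}
$$

*where $B$ depends only on $c_1,c_2,C$ and $M$.*

*Proof.* Put $\theta=\lambda-1-e^M>0$. By (2.2), the left-hand side of (A.1) is at most $2(c_2\delta)^2+2\operatorname{var}\hat b\le(2c_2^2C^2+4)\eta^2$. This settles the case $|b|>\theta\eta$.

Suppose $|b|\le\theta\eta$, and recall that $n\eta^2=\log n$. The function $x^2e^{-n\eta x}$ decreases for $x\ge2/(n\eta)$, and hence for $x\ge\lambda\eta$. So (2.2) gives, for all real $x$,

$$
T(x)^2\le\lambda^2\eta^2n^{-\lambda}\,(e^{n\eta x}+e^{-n\eta x}).
$$

Since $e^y\le1+y+\frac12e^My^2$ for $|y|\le M$,

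$$
\mathrm Ee^{\pm n\eta\hat b}=(\mathrm Ee^{\pm\eta Z})^n\le(1+\theta\eta^2+e^M\eta^2)^n\le n^{\lambda-1}.
$$

Therefore $\mathrm E\{T(\hat b)-b\}^2\le2b^2+2\mathrm ET(\hat b)^2\le2b^2+4\lambda^2n^{-1}\eta^2$, which gives (A.1). ∎

### A.2. PROOF OF THEOREM 2.1

Condition (2.4) may be rewritten as

$$
p_q\eta^2\to0,\qquad p_q^{-1}\log n=O(n^{-1}p^{1-1/(2r)}). \tag{A.2}
$$

Take $n\ge3$ so large that $1\le p\le p_q\le n$ and $\omega\eta^2\le1$. All order symbols below are uniform in $f$, $k$ and $\ell$. By Parseval's identity, $\int\mathrm E(\tilde f-f)^2=s_0+s_1+s_2$, where

$$
s_0=\sum_\ell\operatorname{var}\hat b_\ell,\qquad
s_1=\sum_{k<q}\sum_\ell\mathrm E\{T(\hat b_{k\ell})-b_{k\ell}\}^2,\qquad
s_2=\sum_{k\ge q}\sum_\ell b_{k\ell}^2 .
$$

*The linear part.* For $1\le j<r$, Rolle's theorem gives $\gamma^{(j)}$ a zero in every unit interval, so that $\sup|\gamma^{(j)}|\le\sup|\gamma^{(j+1)}|$. Hence $|\gamma'|\le a_2$, and $f$ has total variation $V\le4+a_2a_3\omega$ on $\mathbb R$. A change of variable gives

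$$
ns_0=\int\phi(u)^2\sum_\ell f\{(u-\ell)/p\}\,\mathrm du-\sum_\ell b_\ell^2 .
$$

Compare each term of the inner sum with the average of $f$ over the adjacent interval of length $1/p$. This shows that the sum differs from $p\int f=p$ by at most $V$. Since $\int\phi^2=1$ and $\sum b_\ell^2\le\int f^2\le2$,

$$
s_0=n^{-1}p+O\{n^{-1}(1+\omega)\}=\{1+o(1)\}n^{-1}p+O(\rho). \tag{A.3}
$$

The last step uses $\omega/n\le\omega\eta^2\le\rho$.

*The size of the coefficients.* The function $\psi_{k\ell}$ vanishes outside $[(-A-\ell)/p_k,(A-\ell)/p_k]$. Call $\ell$ an *interior* index at level $k$ if this interval lies in $(0,1)$, and a *boundary* index if it contains 0 or 1. There are $p_k+O(1)$ interior indices and $O(1)$ boundary indices. For all others, $b_{k\ell}=\hat b_{k\ell}=0$ almost surely. Now

$$
b_{k\ell}=p_k^{-1/2}\int\psi(u)f\{(u-\ell)/p_k\}\,\mathrm du. \tag{A.4}
$$

Using Taylor's theorem and (2.1) for interior indices, and $f\le2$ for boundary indices, we obtain respectively

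$$
b_{k\ell}^2=O\{p_k^{-1}(\omega/p_k)^{2r}\},\qquad b_{k\ell}^2=O(p_k^{-1}). \tag{A.5}
$$

Summing over $\ell$ and $k\ge q$, and noting also that $s_2\le\int f^2\le2$, we get

$$
s_2=O(\tau+p_q^{-1}). \tag{A.6}
$$

*The thresholded part.* Since $c_1C>2$, we may fix $M>0$ with $1+e^M<c_1C$. For $k<q$, the variable $Z=\psi_{k\ell}(X_1)$ has $\mathrm EZ^2\le2$. By (A.2) it also satisfies $\eta|Z|\le\eta p_q^{1/2}\sup|\psi|\le M$ for large $n$.

Apply Lemma A.1 to each of the $O(p_q)=O(n)$ interior or boundary terms of $s_1$. The remainders $n^{-1}\eta^2$ total $O(\eta^2)$, and the boundary terms contribute $O(q\eta^2)$. For the interior terms, bound the minimum in (A.1) by $\eta^2$ if $p_k\le m=\rho/\eta^2$, and by (A.5) otherwise. The resulting series are geometric, and $m\eta^2=(\omega/m)^{2r}=\rho$. Thus

$$
s_1=O\Big\{q\eta^2+\sum_{k:\,p_k\le m}p_k\eta^2+\sum_{k:\,p_k>m}(\omega/p_k)^{2r}\Big\}=O(q\eta^2+\rho). \tag{A.7}
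$$

Finally, $q\le\log_2n$, so the two parts of (A.2) give in turn

$$
q\eta^2+p_q^{-1}=O(p_q^{-1}\log n)=o(n^{-1}p).
$$

Adding (A.3), (A.6) and (A.7) proves (2.5). ∎

### A.3. PROOF OF THEOREM 2.2

Sufficiency of (2.6) follows from Theorem 2.1. For necessity it is enough to find, for all large $n$, a density in $\mathscr F_\omega$ with $s_2\ge c\tau$, where $c>0$ does not depend on $n$. Indeed, we then have $c\tau\le R_n-s_0$, and (1.1) and (A.3) imply (2.6).

The function $\Psi(t)=\int\psi(u)e^{2\pi itu}\,\mathrm du$ is entire and not identically zero. Fix a closed interval $J\subset(0,\frac12)$, of length $d>0$, on which it has no zero. Let $k$ be the least integer with $k\ge q$ and $\omega/p_k\le d$. Then $t=j\omega/p_k$ lies in $J$ for some integer $j\ge1$. Since $p_k\le\max(p_q,2\omega/d)$,

$$
j\le p_k/(2\omega)\le d^{-1}\max(1,p_q/\omega),\qquad\text{so that}\qquad j^{-2r}\ge d^{2r}\tau. \tag{A.8}
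$$

Put $a=\min\{a_1,a_2(2\pi)^{-r}\}$ and $\gamma(x)=aj^{-r}\sin\{2\pi j(x-\frac12\omega)\}$. This function has period 1 and satisfies (2.3). Moreover $\gamma(\omega x)$ is odd about $x=\frac12$, so the corresponding $f$ integrates to 1 and belongs to $\mathscr F_\omega$. By (A.4) and $\int\psi=0$, its interior coefficients at level $k$ are

$$
b_{k\ell}=aa_3j^{-r}p_k^{-1/2}|\Psi(t)|\sin(\beta-2\pi t\ell),\qquad\beta=\arg\Psi(t)-\pi j\omega .
$$

For every $x$,

$$
\sin^2x+\sin^2(x-2\pi t)=1-\cos(2\pi t)\cos(2x-2\pi t)\ge1-|\cos2\pi t| .
$$

Both $1-|\cos2\pi t|$ and $|\Psi(t)|$ are bounded away from zero on $J$. The interior indices are consecutive integers, and for large $n$ they include at least $p_k/3$ disjoint adjacent pairs. The sum of their squared coefficients is therefore at least a positive constant multiple of $j^{-2r}$. By (A.8), $s_2\ge c\tau$. ∎

*Remark A.1*

If $\phi$ is compactly supported, both theorems also hold when the error is integrated over $(0,1)$ only. The upper bound is immediate. For the lower bounds, apply Bessel's inequality to the basis functions supported in $(0,1)$. This retains all the interior coefficients used in Section A.3, and omits from $s_0$ only $O(1)$ non-zero terms, each at most $2/n$.
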